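# Optimal Robust Inference with High-Dimensional Instruments: A Sharp Threshold at $K\asymp N^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With random instruments, a self-normalized Anderson–Rubin statistic controls size whatever the dependence among the errors. We ask whether the self-normalized form is also optimal whatever the dependence. With $N$ observations and $K$ Gaussian instruments, the answer changes at $K\asymp N^{3/2}$. If $K/N^{3/2}\to\infty$, the statistic applied to the score of the residual vector attains the power envelope of all dependence-robust tests. The envelope is explicit, and the result is uniform over all joint error laws. If $K=O(N^{3/2})$, the result fails. If $K=o(N^{3/2})$, there are error laws under which an exact test is consistent while every self-normalized test has trivial power. For log-concave error densities, the score-based test is optimal at every growth rate of $K$.

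## 1 Introduction

Instruments built from interactions, weather shocks or genetic markers can outnumber the observations. In the same applications, the errors are often linked through a network or a geography that the researcher does not observe. Feng, Jaidee and Wang (2025), henceforth FJW, address both difficulties at once. They scale the null residual to unit length and measure how strongly it projects on the instruments. The null distribution is then driven by the instruments, and the dependence among the errors can be left unrestricted.

This settles size but leaves efficiency open. The same argument validates any transformation of the residual vector, provided the result is scaled to unit length. It also validates tests that examine many directions at once. How much power can a dependence-robust test have at a given error law, and is one self-normalized direction enough to obtain it?

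We show that one direction is enough for all error laws if and only if $K/N^{3/2}\to\infty$. In that regime we obtain the exact asymptotic power envelope without any moment, smoothness or mixing condition. The errors may be discrete, singular or strongly dependent. Below the threshold, we construct error laws at which a test combining many directions beats every single direction. We also show that no such law has a log-concave density, whatever the ratio $K/N$.

**Literature Review.** Many-instrument versions of the Anderson–Rubin test include Mikusheva and Sun (2022) and Lim, Wang and Zhang (2024) for independent observations. Kolesár, Min, Wang and Zhang (2026) and Huo, Wu and Guo (2026) treat clustered data. Zhang, Ding, Zhou and Wang (2024) study the size and power of the $t$-test with few random regressors and correlated errors.

The closest optimality results that we know of assume independent errors. Ingster, Tsybakov and Verzelen (2010) find detection boundaries in high-dimensional Gaussian regression. Cattaneo, Crump and Jansson (2012) use the error score for optimal inference with a fixed number of instruments. Perry, Wein, Bandeira and Moitra (2018) prove the optimality of a score transformation in spiked matrices. The reduction of robust testing to a conditional Neyman–Pearson problem follows Katsevich and Ramdas (2022).

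Our proofs borrow several ideas. El Alaoui, Krzakala and Jordan (2020) control likelihood ratios through overlaps of posterior draws, for product priors. Lemma 3 rests on an identity in the spirit of Ghirlanda and Guerra (1998). Overlap concentration is usually proved after averaging over a perturbation, assuming concentration of the free energy (Barbier, 2021), and neither device is available here. Dytso et al. (2018) bound the width of phase transitions in Gaussian denoising on the scale $N^{-1/2}$, and Lemma 3(b) is a bound of that kind. Tracking a posterior under gradual conditioning is the idea of stochastic localization (Eldan, 2013). Our counterexample uses random coding and soft covering (Han and Verdú, 1993).

Section 2 gives the model and results, Section 3 evaluates them in examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Test Statistic

Consider the model
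$$
y_i=x_i\beta+\varepsilon_i,\qquad x_i=z_i'\pi+v_i,\qquad i=1,\dots,N,
$$
and the hypothesis $H_0:\beta=\beta_0$. Stack the data as $Y,X\in\mathbb R^N$ and $Z\in\mathbb R^{N\times K}$. Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Assumption 1 (Asymptotic regime).** $N\to\infty$ and $K\to\infty$.

**Assumption 2 (Instruments).** The entries of $Z$ are i.i.d. $\mathcal N(0,1)$.

This is the Gaussian case of FJW's design. A known nonsingular covariance matrix can be removed by whitening.

**Assumption 3 (Errors).** $(\varepsilon,v)$ is independent of $Z$. Its joint law is otherwise arbitrary.

These assumptions are maintained throughout. With $\Delta=\beta-\beta_0$, the null residual is
$$
Y^*=Y-X\beta_0=e+\sigma Z\theta,\qquad e=\varepsilon+\Delta v,\quad \sigma\theta=\Delta\pi,\quad \|\theta\|=1 .
$$
Let $P$ be the law of $e$ on $\mathbb R^N$. A test $\psi(Y^*,Z)\in[0,1]$ is *robust* if it has level $\alpha$ under every error law. Equivalently, $\mathbb E\psi(y,Z)\le\alpha$ for every $y\in\mathbb R^N$. For $\sigma>0$, the power envelope is
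$$
\mathcal E(P,\sigma)=\sup_{\psi\text{ robust}}\ \inf_{\|\theta\|=1}\mathbb E\,\psi(e+\sigma Z\theta,Z).
$$
The competing tests may know $(P,\sigma)$, but not the direction of the first stage.

For any measurable map $u$ from $\mathbb R^N$ to its unit sphere, define the self-normalized statistic
$$
T(u)=\frac{\|Z'u(Y^*)\|^2-K}{\sqrt{2K}} .
$$
Under $H_0$, $\|Z'u(Y^*)\|^2$ is exactly $\chi^2_K$, so rejecting above its $1-\alpha$ quantile is robust. Let $\Pi(u)$ be the power of this test at $(P,\sigma)$. It does not depend on $\theta$. FJW's statistic $Q_N$ corresponds to $u(y)=y/\|y\|$, and differs from this $T(u)$ by a term with mean zero and variance $1/N$.

Put $g=Z\theta\sim\mathcal N(0,I_N)$. For every $P$, the vector $Y^*=e+\sigma g$ has a smooth positive density $p$. Define its scaled score and the score direction by
$$
m(y)=-\sigma\nabla\log p(y)=\mathbb E[g\mid Y^*=y],\qquad u^*=m/\|m\| ,
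$$
with $u^*$ arbitrary where $m=0$. Inside expectations, $m$ and $u$ are evaluated at $Y^*$.

**Theorem 1 (Power envelope).** *Suppose that $K/N^{3/2}\to\infty$. Then, uniformly over all laws $P$, all $\sigma>0$ and all $u$,*
$$
\Pi(u)=\mathbb E\,\Phi\!\left(\frac{(u'm)^2}{\sqrt{2K}}-z_\alpha\right)+o(1), \tag{1}
$$
$$
\mathcal E(P,\sigma)=\mathbb E\,\Phi\!\left(\frac{\|m\|^2}{\sqrt{2K}}-z_\alpha\right)+o(1)=\Pi(u^*)+o(1). \tag{2}
$$

In particular, a consistent robust test exists in this regime exactly when $\|m\|^2/\sqrt K\to\infty$ in probability. We have $\mathbb E\|m\|^2\le N$, with equality for constant $e$, so nontrivial power is possible up to $K\asymp N^2$. The growth condition cannot be weakened.

**Theorem 2 (Sharpness).** *Suppose that $K/N^{3/2}\to\gamma\in[0,\infty)$. There are finitely supported laws $P_N$ such that, at $(P_N,1)$,*
$$
\liminf\Big\{\mathcal E-\sup_u\Pi(u)\Big\}\ \ge\ (1-\alpha)\Big\{2\Phi\Big(\frac1{8\gamma}\Big)-1\Big\}.
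$$
*For $\gamma=0$ this means that $\mathcal E\to1$ and $\sup_u\Pi(u)\to\alpha$.*

Together, the two theorems give
$$
\sup_{P,\sigma}\Big\{\mathcal E(P,\sigma)-\sup_u\Pi(u)\Big\}\to0
\quad\Longleftrightarrow\quad K/N^{3/2}\to\infty .
$$

A heuristic explains the exponent. Observing $Z$ supplies about $N^2/(4K)$ nats of information about $g$. The log-likelihood of $g$ fluctuates on the scale $\sqrt N$. When $N^2/K\ll\sqrt N$, the instruments are rarely decisive in singling out the true error vector among those compatible with $Y^*$. When $N^2/K\gg\sqrt N$, they can be.

A one-sided curvature bound on the error density removes the threshold.

**Theorem 3 (Log-concave and nearly log-concave errors).** *Suppose that $P$ has a density $p_0$ such that $\log p_0(e)-\kappa\|e\|^2/(2\sigma^2)$ is concave, where $0\le\kappa\le1/8$ and $N\kappa=o(K)$. Then (1) and (2) hold, with no further relation between $K$ and $N$.*

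The case $\kappa=0$ covers every log-concave density on $\mathbb R^N$, however strong the dependence. The direction $u^*$ depends on $(P,\sigma)$, but it need only be estimated consistently.

**Corollary 1 (Feasible statistic).** *Let $\hat u$ be any direction computed from $Y^*$. The test based on $T(\hat u)$ has exact size $\alpha$. Under the conditions of Theorem 1 or 3, it attains the envelope whenever $|\hat u'u^*|\to1$ in probability.*

We add two comments. First, Corollary 1 needs neither sample splitting nor a rate of convergence. A wrong working model for the errors affects only power.

Second, allowing tests to use $X$ does not raise the envelope if the infimum also runs over the ways of writing $e=\varepsilon+\Delta v$. To see this, take $\varepsilon$ independent of $e$, so that $X=(Y^*-\varepsilon)/\Delta$. Averaging a test over $\varepsilon$ gives a function of $(Y^*,Z)$ with the same power. This function is robust, because the null with $\pi=0$ permits any joint law of $(Y^*,X)$.

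## 3 Numerical Illustration

The figures in this section are limits computed from (1) and (2), not simulations.

Let $e\sim\mathcal N(0,\Psi)$ with $\Psi$ nonsingular, and put $\Omega=\Psi+\sigma^2I_N$. Then $m=\sigma\Omega^{-1}Y^*$, and the variance of $\|m\|^2$ is at most twice its mean. Theorem 3 gives
$$
\mathcal E=\Phi\big(\sigma^2\operatorname{tr}(\Omega^{-1})/\sqrt{2K}-z_\alpha\big)+o(1).
$$
For FJW's direction, $(u'm)^2=\sigma^2N^2\|Y^*\|^{-2}\{1+o_{\mathbb P}(1)\}$. If $\|\Omega\|=o(\operatorname{tr}\Omega)$, the ratio of the two noncentralities is asymptotically the harmonic mean of the eigenvalues of $\Omega$ divided by their arithmetic mean.

The table takes unit-variance AR(1) errors, $K\asymp N$, $N\sigma^2/\sqrt{2K}\to1$ and $\alpha=0.05$.

| Autoregressive coefficient | 0 | 0.5 | 0.7 | 0.8 |
|---|---|---|---|---|
| Power of $Q_N$ (%) | 26.0 | 26.0 | 26.0 | 26.0 |
| Envelope and power of $T(u^*)$ (%) | 26.0 | 50.9 | 89.9 | 99.8 |

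Theorem 3 also allows heavy tails. Let $e=B^{-1}\eta$ be a spatial autoregression with $\|B\|$ bounded and i.i.d. Student-$t$ innovations. The Hessian of $\log p_0$ is bounded, so $\kappa=O(\sigma^2)$. The theorem applies when $K\asymp N$ and $\sigma\to0$.

## 4 Conclusion

Applied to the score of the residual vector, the self-normalized statistic is optimal under arbitrary error dependence exactly when $K/N^{3/2}\to\infty$. Under log-concave dependence it is optimal at every growth rate. Our results concern Gaussian instruments with known covariance, and the envelope for other designs remains open. We also do not determine the exact worst-case loss when $K/N^{3/2}$ has a positive finite limit. Theorem 2 gives only a lower bound there.

## A Technical details

By rescaling we take $\sigma=1$. Uniformity is proved by arguing along arbitrary sequences of laws. The letter $M$ denotes a universal constant that may change between occurrences. We write $G$ for an independent $\mathcal N(0,I_N)$ vector and $\varphi$ for its density.

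Let $\Gamma=\operatorname{Cov}(g\mid Y^*)$. The bracket $\langle\cdot\rangle$ averages over independent draws $g_1,g_2,\dots$ from the law of $g$ given $Y^*$. Unconditionally, each draw has the law of $g$. We use the following known facts.

**(F1)** Let $\mathsf S_k$ be the law of the first $N\le k-4$ coordinates of a uniform point on the unit sphere of $\mathbb R^k$. Its density is proportional to $(1-\|a\|^2)_+^{(k-N-2)/2}$. If $a\sim\mathsf S_k$, the total variation distance between $\sqrt k\,a$ and $G$ is at most $2(N+3)/(k-N-3)$ (Diaconis and Freedman, 1987).

**(F2)** For $k\ge N$, the singular values of a standard Gaussian $N\times k$ matrix lie within $2\sqrt N$ of $\sqrt k$ with probability at least $1-2e^{-N/2}$ (Davidson and Szarek, 2001).

**(F3)** The inner product $\rho$ of two independent uniform unit vectors in $\mathbb R^K$ has density $C_K(1-\rho^2)^{(K-3)/2}$, where $C_K\sim\sqrt{K/(2\pi)}$. Moreover, $\mathbb Ee^{t\rho}\le e^{t^2/(2K)}$.

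**(F4)** If $U$ has density $e^{-V}$ with $\nabla^2V\succ0$, then $\operatorname{Var}f(U)\le\mathbb E[\nabla f'(\nabla^2V)^{-1}\nabla f]$ (Brascamp and Lieb, 1976). If $V-c\|\cdot\|^2/2$ is convex for some $c>0$, then $\operatorname{Var}f(U)\le\mathbb E\|\nabla f\|^2/c$ and $\mathbb Ee^{b'(U-\mathbb EU)}\le e^{\|b\|^2/(2c)}$ (Bakry, Gentil and Ledoux, 2014).

**Lemma 1.** *Uniformly in $P$ and $u$, $\Pi(u)=\mathbb E\Phi\big((u'g)^2/\sqrt{2K}-z_\alpha\big)+o(1)$. If $\mathbb E\|\Gamma\|=o(\sqrt K)$, then (1) holds.*

*Proof.* The matrix $Z(I-\theta\theta')$ is independent of $(e,g)$. Hence
$$
\|Z'u\|^2=(u'g)^2+\chi^2_{K-1}, \tag{3}
$$
where the last term is independent of $(e,g)$. The central limit theorem gives the first claim. The second follows because $t\mapsto\Phi(t^2/\sqrt2-z_\alpha)$ is Lipschitz and $\mathbb E(u'g-u'm)^2\le\mathbb E\|\Gamma\|$. ∎

To bound the envelope, draw $\theta$ uniformly on the sphere. Let $\mathbb P_y$ be the law of $Z$ given $Y^*=y$, let $\mathbb Q$ be the standard Gaussian law, and put $L_y=d\mathbb P_y/d\mathbb Q$. This density exists in both applications below. Let $\mathcal E_y$ be the power of the best level-$\alpha$ test of $\mathbb Q$ against $\mathbb P_y$. Then $\mathcal E\le\mathbb E\,\mathcal E_{Y^*}$. Write $\lambda(y)=\|m(y)\|^2/\sqrt{2K}$.

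**Lemma 2.** *Along a sequence of pairs $(P,y)$, suppose that $\lambda(y)\to\lambda<\infty$ and $\|\Gamma(y)\|=o(\sqrt K)$. Suppose also that for each $\eta>0$ there are events $A$ with $\mathbb P_y(A)\to1$ and $\limsup\mathbb E_{\mathbb Q}[L_y^21_A]\le e^{\lambda^2}+\eta$. Then $\limsup\mathcal E_y\le\Phi(\lambda-z_\alpha)$.*

*Proof.* The statistic $T=T(u^*)$ converges to $\mathcal N(0,1)$ under $\mathbb Q$ and, by (3), to $\mathcal N(\lambda,1)$ under $\mathbb P_y$. Let $\ell=\min\{e^{\lambda T-\lambda^2/2},B\}$. The limits of $\mathbb E_{\mathbb Q}\ell^2$ and $\mathbb E_{\mathbb P_y}[\ell1_A]$ both tend to $e^{\lambda^2}$ as $B\to\infty$. For large $B$, expanding the square therefore gives $\limsup\mathbb E_{\mathbb Q}(L_y1_A-\ell)^2\le2\eta$.

A level-$\alpha$ test $\psi$ thus has power at most $\mathbb E_{\mathbb Q}[\psi\ell]+\sqrt{2\eta}+o(1)$. With $t=e^{\lambda z_\alpha-\lambda^2/2}$,
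$$
\mathbb E_{\mathbb Q}[\psi\ell]\le t\alpha+\mathbb E_{\mathbb Q}(\ell-t)_+\le\Phi(\lambda-z_\alpha)+o(1).
$$
Let $\eta\downarrow0$. ∎

**Choice of $y$.** Suppose that (1) holds but (2) fails along a subsequence. Since $\mathcal E\ge\Pi(u^*)$, there is then $\eta>0$ such that the sets $\{y:\mathcal E_y>\Phi(\lambda(y)-z_\alpha)+\eta\}$ have probability at least $\eta$. On these sets $\lambda(y)$ is bounded.

Let $\xi_1,\xi_2,\dots$ be nonnegative functions with $\xi_j(Y^*)\to0$ in probability for each $j$. Then $\sum_j2^{-j}\min(\xi_j,1)\to0$ in probability. We can therefore choose points $y$ in these sets at which every $\xi_j$ tends to zero, and pass to a subsequence with $\lambda(y)\to\lambda$. To prove (2), it suffices to verify the conditions of Lemma 2 along such points.

**Lemma 3.** *Let $P$ be arbitrary and put $r=N-\|g_1-g_2\|^2/2$.*

*(a) For every $x>0$, $\ \mathbb E\big[\langle1\{|r|\le x\}\rangle\,\langle(|r|-x)_+\rangle\big]\le M\sqrt N$.*

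*(b) $\ \mathbb E\|\Gamma\|_F^2\le\mathbb E\langle(g_1'g_2-\|m\|^2)^2\rangle\le MN^{3/2}$.*

*Proof.* Put $n_i=\|g_i\|^2-N$, so that $r=g_1'g_2-(n_1+n_2)/2$. Let $F$ be a bounded measurable function of $r$. Writing $g_i=y-e_i$, we see that $F$ is a symmetric function of $(e_1,e_2)$ that does not involve $y$. Consider the smooth vector field
$$
p(y)\langle F(g_1+g_3/2)\rangle=p(y)^{-2}\iiint F\,(g_1+g_3/2)\prod_{i=1}^3\varphi(y-e_i)\,P(de_i).
$$
Using $\nabla p=-pm$ and the symmetry of $F$, its divergence is
$$
-p(y)\,\big\langle F\,(g_1'g_2-\|m\|^2+n_1+n_3/2)\big\rangle .
$$
The field and its divergence are integrable, so the divergence integrates to zero. With covariances taken under $\langle\cdot\rangle$, it follows that
$$
\mathbb E\operatorname{Cov}(F,r)=-\mathbb E\langle F(2n_1-n_3/2)\rangle\le M\sqrt N\,(\mathbb E\langle F^2\rangle)^{1/2}. \tag{4}
$$

For $F=1\{r>x\}$,
$$
\operatorname{Cov}(F,r)=\langle1-F\rangle\langle(r-x)_+\rangle+\langle F\rangle\langle(x-r)_+\rangle .
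$$
Keeping the first term controls the upper tail in (a). The same identity for $F=1\{r\ge-x\}$, keeping the second term, controls the lower tail.

For (b), let $F$ be a truncation of $r$ and remove the truncation in (4). Since $\mathbb E\langle r^2\rangle\le MN^2$, we obtain $\mathbb E\operatorname{Var}(r)\le MN^{3/2}$. As $\mathbb E\langle n_i^2\rangle=2N$, the same bound holds for the expectation of $\operatorname{Var}(g_1'g_2)=\|\Gamma\|_F^2+2m'\Gamma m$. ∎

### A.1 Proof of Theorem 1

Lemma 3(b) gives $\mathbb E\|\Gamma\|\le MN^{3/4}=o(\sqrt K)$, so (1) follows from Lemma 1.

For (2), we show that an overlap $g_1'g_2$ of order $\sqrt K$ does not grow when we also condition on $Z$. We start from infinitely many irrelevant instruments and delete them one at a time.

Let $\zeta_2,\zeta_3,\dots$ be independent $\mathcal N(0,I_N)$ vectors, independent of $(e,g)$. For $k\ge K$ define
$$
W_k=gg'+\sum_{j=2}^k\zeta_j\zeta_j',\qquad S_k=W_k/k,\qquad a=W_k^{-1/2}g .
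$$
The matrix $O_k=W_k^{-1/2}(g,\zeta_2,\dots,\zeta_k)$ is uniform among matrices with orthonormal rows and is independent of $(W_k,e)$. In particular, $a\sim\mathsf S_k$ is independent of $(W_k,e)$.

Let $\langle\cdot\rangle_k$ average over independent draws of $g$ given $(Y^*,W_k)$. When $\theta$ is uniform, the law of $Z\theta$ given $Z$ is that of $(ZZ')^{1/2}a$ with $a\sim\mathsf S_K$. We may therefore identify $W_K$ with $ZZ'$, and $\langle\cdot\rangle_K$ with conditioning on $(Y^*,Z)$.

Fix $c>0$ and put
$$
R=c\sqrt K,\qquad F=1\{|g_1'g_2|>R\},\qquad f_k=\langle F\rangle_k,\qquad q=k\,a_1'a_2 .
$$
Below, $N$ exceeds a bound that depends only on $c$ and the sequence $K$.

**Step 1: a tail bound.** We claim that, for all $k\ge K$,
$$
\mathbb E\big[1\{f_k\le\tfrac14\}\,\langle q^21\{|q|>6R\}\rangle_k\big]\le MN^{3/2}. \tag{5}
$$

Given $W_k$, we observe $S_k^{-1/2}Y^*=S_k^{-1/2}e+\tilde g$, where $\tilde g=\sqrt k\,a$ is independent noise. By (F1), replacing this noise by $G$ changes the joint law of input and output by some $\delta\le MN/k$ in total variation. The two posteriors then differ by at most $2\delta$ on average. Hence the joint law of the output and four posterior draws changes by at most $9\delta$.

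Let $\tilde r=N-\|\tilde g_1-\tilde g_2\|^2/2$. Lemma 3(a) now gives
$$
\mathbb E\big[\langle1\{|\tilde r|\le2R\}\rangle_k\,\langle\min\{(|\tilde r|-2R)_+,N\}\rangle_k\big]\le M\sqrt N+\frac{MN^2}{k}\le M\sqrt N. \tag{6}
$$

Call a draw *regular* if $\big|\|\tilde g\|^2-N\big|\le N^{3/4}$. Multiplying $\|\tilde g\|^2$ by an independent $\chi^2_k/k$ variable produces a $\chi^2_N$ variable. Jensen's inequality therefore gives
$$
\mathbb E(\|\tilde g\|^2-N)^4\le MN^2,\qquad \mathbb E\langle q^4\rangle_k\le\mathbb E\|\tilde g\|^8\le MN^4 .
$$
In particular, a draw is irregular with probability at most $M/N$.

Let $\mathcal G$ be the event that $\|S_k-I\|\le8\sqrt{N/k}$ and that irregular draws have posterior probability at most $1/8$. By (F2) and Markov's inequality, $\mathbb P(\mathcal G^c)\le M/N$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ and the pairs containing an irregular draw contribute at most $MN^{3/2}$ to (5).

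On $\mathcal G$, a regular pair satisfies $|q|\le2N$. Since $g_1'g_2=\tilde g_1'S_k\tilde g_2$, it also satisfies
$$
|\tilde r-q|+|q-g_1'g_2|\le N^{3/4}+16N^{3/2}/\sqrt K\le R .
$$
If in addition $f_k\le1/4$, then $\langle1\{|\tilde r|\le2R\}\rangle_k\ge1-\frac14-\frac28=\frac12$. A regular pair with $|q|>6R$ has $|\tilde r|-2R\ge|q|/2$, and hence
$$
q^2\le4N\min\{(|\tilde r|-2R)_+,N\}.
$$
Thus (6) implies (5).

**Step 2: deleting one instrument.** Let $k>K$. The triple $(Y^*,W_k,\zeta_k)$ is equivalent to $(Y^*,W_{k-1},\zeta_k)$, and $\zeta_k$ is independent of $(e,g,W_{k-1})$. So $\langle\cdot\rangle_{k-1}$ is the Bayes update of $\langle\cdot\rangle_k$ after observing $b=W_k^{-1/2}\zeta_k$.

The last $k-1$ columns of $O_k$ form a matrix whose rows have Gram matrix $I-aa'$ and whose law is invariant under right rotations. Given $(Y^*,W_k,g)$, the vector $b$ therefore has the law of $(I-aa')^{1/2}b_0$, where $b_0\sim\mathsf S_{k-1}$. Put
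$$
\nu=\frac{k-N-3}{2},\qquad \tilde a=\frac{a}{\sqrt{1-\|a\|^2}},\qquad t=\|\tilde a\|^2,\qquad s=\frac{\nu(\tilde a'b)^2}{1-\|b\|^2}.
$$
By (F1), the density of $b$ relative to $\mathsf S_{k-1}$ is
$$
1+d=\sqrt{1+t}\,(1-s/\nu)_+^{\nu}.
$$
Since $1-s\le(1-s/\nu)_+^\nu\le\min\{1,\,1-s+s^2/2\}$, we have
$$
|d|\le t+s,\qquad |d-(t/2-s)|\le M(t^2+s^2). \tag{7}
$$

Let $\mathbb E_0$ integrate over $b\sim\mathsf S_{k-1}$, so that $\mathbb E_0d=0$. Under this law, $b/\sqrt{1-\|b\|^2}$ is distributed as $G/(\chi^2_{2\nu+2})^{1/2}$. Indexing by posterior draws, we obtain $\mathbb E_0s_i=t_i/2$, $\mathbb E_0s_i^4\le Mt_i^4$ and
$$
\mathbb E_0s_is_j=\frac{\nu}{4(\nu-1)}\big\{t_it_j+2(\tilde a_i'\tilde a_j)^2\big\}.
$$
Also $0\le(\tilde a_i'\tilde a_j)^2-(a_i'a_j)^2\le t_it_j(t_i+t_j)$. Together with (7), this gives
$$
\big|\mathbb E_0d_id_j-\tfrac12(a_i'a_j)^2\big|\le M\big\{(t_i+t_j)^3+(t_i+t_j)^2/k\big\}. \tag{8}
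$$
Unconditionally, $t_i$ is a ratio $\chi^2_N/\chi^2_{k-N}$ of independent variables. Hence $\mathbb Et_i^l\le M(N/k)^l$ for $l\le4$.

Let $\bar d=\langle d\rangle_k$. Bayes' rule gives, with $0/0=0$,
$$
\mathbb E[f_{k-1}\mid Y^*,W_k]=\mathbb E_0\frac{\langle F(1+d_1)(1+d_2)\rangle_k}{1+\bar d}.
$$
Use $(1+\bar d)^{-1}=1-\bar d+\bar d^2-\bar d^3/(1+\bar d)$, and note that the numerator lies between $0$ and $(1+\bar d)^2$. The ratio equals
$$
f_k+\langle F(d_1+d_2-d_3)\rangle_k+\langle F(d_1d_2-d_1d_3-d_2d_3+d_3d_4)\rangle_k
$$
up to an error of at most $M\langle|d|^3+d^4\rangle_k$.

The linear term has $\mathbb E_0$-mean zero. Apply (8) to the quadratic term and drop its two nonpositive leading parts. This yields
$$
\mathbb E[f_{k-1}\mid Y^*,W_k]\le f_k+\frac{\langle Fq^2\rangle_k+f_k\langle q^2\rangle_k}{2k^2}+\mathrm{err}_k ,
$$
where $\mathrm{err}_k\ge0$ and $\mathbb E\,\mathrm{err}_k\le M(N/k)^3$. Splitting at $|q|=6R$ gives
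$$
\mathbb E[f_{k-1}\mid Y^*,W_k]\le\Big(1+\frac{36R^2}{k^2}\Big)f_k+\frac{\langle q^21\{|q|>6R\}\rangle_k}{k^2}+\mathrm{err}_k . \tag{9}
$$

**Step 3: iteration.** Fix $0<c'<c$. Let $B=\{\|m\|^2\le c'\sqrt K\}$ and $\omega_k=\mathbb E[1_B\min(f_k,\frac14)]$. Use (5) and (9) where $f_k\le1/4$, and the trivial bound $1/4$ elsewhere. Then
$$
\omega_{k-1}\le(1+36R^2/k^2)\,\omega_k+M(N^{3/2}/k^2+N^3/k^3).
$$

For fixed $N$, let $k\to\infty$. Then $S_k\to I$ almost surely. By (F1), the law of $g$ given $W_k$ converges in total variation to $\mathcal N(0,I_N)$. The comparison of posteriors in Step 1 gives $\mathbb E[1_Bf_k]\to\mathbb E[1_B\langle F\rangle]$. Since $\sum_{k>K}k^{-2}\le1/K$,
$$
\omega_K\le e^{36c^2}\big\{\mathbb E[1_B\langle F\rangle]+MN^{3/2}/K\big\}.
$$
By Lemma 3(b) and Chebyshev's inequality, $\mathbb E[1_B\langle F\rangle]\le MN^{3/2}/\{(c-c')^2K\}$. Therefore
$$
\mathbb E[1_Bf_K]\le4\omega_K\to0 . \tag{10}
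$$

**Step 4: the second moment.** Let $\Lambda(g,Z)$ be the density of $g$ given $Z$, divided by $\varphi(g)$. By (F1), it is continuous in $g$. Bayes' rule gives
$$
L_y=\langle\Lambda(g,Z)\rangle,\qquad L_y^2(1-f_K)=\langle(1-F)\Lambda(g_1,Z)\Lambda(g_2,Z)\rangle .
$$

Let $\mathcal K(g_1,g_2)=\mathbb E_{\mathbb Q}[\Lambda(g_1,Z)\Lambda(g_2,Z)]$. This is the density of $(Z\theta_1,Z\theta_2)$ relative to $\varphi\otimes\varphi$, for independent uniform $\theta_1,\theta_2$. With $\rho$ as in (F3), we have almost everywhere
$$
\mathcal K=\mathbb E_\rho\Big[(1-\rho^2)^{-N/2}\exp\frac{2\rho\,g_1'g_2-\rho^2(\|g_1\|^2+\|g_2\|^2)}{2(1-\rho^2)}\Big].
$$
Since $\|g_1\|^2+\|g_2\|^2\ge2\rho\,g_1'g_2$, the exponent is at most $\rho\,g_1'g_2$. Applying (F3) in dimension $K-N$ gives
$$
\mathcal K(g_1,g_2)\le\frac{C_K}{C_{K-N}}\exp\frac{(g_1'g_2)^2}{2(K-N)}. \tag{11}
$$
By Fatou's lemma, $\mathcal K$ is lower semicontinuous. So (11) holds everywhere, and it can be integrated against a singular posterior.

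Choose $y$ so that $\|\Gamma(y)\|/\sqrt K\to0$ and $1_B\,\mathbb E[f_K\mid Y^*=y]\to0$ for all rational $0<c'<c$. This is possible by (10). For rational $c>\sqrt2\lambda$, we then have $\delta^2:=\mathbb E[f_K\mid Y^*=y]\to0$. The event $A=\{f_K\le\delta\}$ satisfies $\mathbb P_y(A)\ge1-\delta$, and (11) gives
$$
(1-\delta)\,\mathbb E_{\mathbb Q}[L_y^21_A]\le\langle(1-F)\mathcal K\rangle\le e^{c^2/2}+o(1).
$$
Taking $c$ close to $\sqrt2\lambda$ verifies the conditions of Lemma 2. This proves (2). ∎

### A.2 Proof of Theorem 2

Fix a finite $b$ with $0<b<1/(8\gamma)$, and let $n=\lceil\exp(\frac N2\log N+b\sqrt N)\rceil$. Draw a codebook $c_1,\dots,c_n$ independently from $\mathcal N(0,(N-1)I_N)$. Let $e=c_J$, with $J$ uniform on $\{1,\dots,n\}$. Unless the codebook is fixed, probabilities below also average over it.

The averaged density $\bar p$ of $Y^*$ is that of $\mathcal N(0,NI_N)$. Define
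$$
\iota=\log\frac{\varphi(Y^*-e)}{\bar p(Y^*)}=\frac N2\log N+\frac12\Big(\frac{\|Y^*\|^2}{N}-\|g\|^2\Big).
$$
The last term is a sum of $N$ independent centered variables with variance $1-1/N$ and bounded fourth moments. Hence $(\log n-\iota)/\sqrt N\to\mathcal N(b,1)$ in distribution.

**Self-normalized tests.** Let $A=\{\iota\le\log n-2\log(N+2)\}$, regarded as a set of pairs $(e,y)$. Then $\mathbb P(A)\to\Phi(b)$. For a fixed codebook and any $u$,
$$
\mathbb E[(u'g)^21_A]\le\int\|H(y)\|\,dy,\qquad H(y)=\frac1n\sum_j1_A(c_j,y)\,\varphi(y-c_j)(y-c_j)(y-c_j)' .
$$
In the averaged Gaussian model, $\|\mathbb E[gg'\mid Y^*]\|\le1+\|Y^*\|^2/N^2$. This implies $\int\|\mathbb EH(y)\|\,dy\le2$. By the independence of the codewords and the definition of $A$,
$$
\mathbb E\|H(y)-\mathbb EH(y)\|_F^2\le\frac{\bar p(y)}{(N+2)^2}\,\mathbb E\big[\varphi(y-c_1)\|y-c_1\|^4\big].
$$
The Cauchy–Schwarz inequality gives
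$$
\int\mathbb E\|H-\mathbb EH\|_F\,dy\le(\mathbb E\|g\|^4)^{1/2}/(N+2)\le1 .
$$
Thus $\mathbb E\int\|H\|\,dy\le3$. Now use Lemma 1 and the bound $\Phi(t-z_\alpha)\le\alpha+t$ for $t\ge0$. The codebook average of $\sup_u\Pi(u)$ is at most
$$
1-\Phi(b)+\alpha\Phi(b)+o(1). \tag{12}
$$

**A better test.** For each codeword let
$$
u_j=\frac{Y^*-c_j}{\|Y^*-c_j\|},\qquad w_j=\frac{\varphi(Y^*-c_j)}{\sum_l\varphi(Y^*-c_l)},
$$
with $u_j$ an arbitrary unit vector if $Y^*=c_j$. Let $p_j$ be the upper-tail $\chi^2_K$ probability of $\|Z'u_j\|^2$. Define $B=\{p_j\le w_j/N\text{ for some }j\}$.

By the union bound, $B$ has null probability at most $1/N$ given any value of $Y^*$. So $\psi=1_B+(\alpha-1/N)1_{B^c}$ is robust. It depends on $Z$ only through $ZZ'$, so its power does not depend on $\theta$.

Under the alternative, $u_J=g/\|g\|$. As in (3),
$$
\|Z'u_J\|^2=\|g\|^2+\chi^2_{K-1}=K+N\{1+o_{\mathbb P}(1)\}.
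$$
The Chernoff bound is $\mathbb P\{\chi^2_K\ge K(1+t)\}\le\exp[-\frac K2\{t-\log(1+t)\}]$, and $\{t-\log(1+t)\}/t^2$ is decreasing. Hence
$$
-\log p_J\ge\{1-o_{\mathbb P}(1)\}\,\frac K2\Big\{\frac NK-\log\Big(1+\frac NK\Big)\Big\}.
$$
Divided by $\sqrt N$, the right side tends to $1/(4\gamma)>2b$. The limit is infinite if $\gamma=0$.

Next,
$$
\frac1{w_J}=1+e^{-\iota}\sum_{l\ne J}\frac{\varphi(Y^*-c_l)}{\bar p(Y^*)},
$$
and the sum has mean $n-1$. So $-\log w_J\le(\log n-\iota)_++O_{\mathbb P}(1)$.

Up to an event of vanishing probability, $B$ therefore occurs whenever $\log n-\iota\le2b\sqrt N$. The probability of this event tends to $\Phi(b)$. The codebook average of the power of $\psi$ is thus at least
$$
\Phi(b)+\alpha\{1-\Phi(b)\}-o(1). \tag{13}
$$
By (12) and (13), some codebook has $\mathcal E-\sup_u\Pi(u)\ge(1-\alpha)\{2\Phi(b)-1\}-o(1)$. Let $b$ increase to $1/(8\gamma)$ sufficiently slowly. The statement for $\gamma=0$ follows because $\Pi(u)\ge\alpha-o(1)$ by Lemma 1. ∎

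### A.3 Proof of Theorem 3

Given $Y^*=y$, the density of $g$ is $H\varphi$, where now $H(g)=p_0(y-g)/p(y)$. By (F4), $\Gamma\preceq(1+2\kappa)I$. Lemma 1 therefore gives (1).

Let $\tau=N-\operatorname{tr}\Gamma\ge-2N\kappa$ and $D=|\tau|+N\kappa\le\tau+5N\kappa$. We have $\nabla m=I-\Gamma$. Integrating the divergence of $p\,m/(\sqrt K+\|m\|^2)$ gives
$$
\mathbb E\frac{\tau}{\sqrt K+\|m\|^2}=\mathbb E\frac{\|m\|^2}{\sqrt K+\|m\|^2}+\mathbb E\frac{2m'(I-\Gamma)m}{(\sqrt K+\|m\|^2)^2}\le3 .
$$
Hence $D/\{\sqrt K(\sqrt K+\|m\|^2)\}\to0$ in mean. We may thus choose $y$ with $\|m\|^2/\sqrt K\to\sqrt2\lambda$ and $D=o(K)$. By Lemma 2, it suffices to show that $\mathbb E_{\mathbb Q}L_y^2\to e^{\lambda^2}$.

Since $L_y=\mathbb E_\theta H(Z\theta)$, we have $\mathbb E_{\mathbb Q}L_y^2=\mathbb E_\rho\mathcal M(\rho)$. Here $\rho$ is as in (F3), and $\mathcal M(\rho)=\mathbb E[H(G_1)H(G_2)]$ for standard Gaussian vectors with cross-covariance $\rho I$.

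For $0<\rho<1$, define
$$
e^{h(w)}=\mathbb EH(\sqrt\rho\,w+\sqrt{1-\rho}\,G).
$$
Then $e^h\varphi$ is the density of $U=\sqrt\rho\,g+\sqrt{1-\rho}\,G$, with $g$ drawn from the posterior. Moreover,
$$
\mathcal M(\pm\rho)=\int e^{h(w)+h(\pm w)}\varphi(w)\,dw,\qquad \mathcal M(-\rho)\le\mathcal M(\rho). \tag{14}
$$

**Step 1: the gradient of $h$.** Let $A=-\nabla^2h$. Differentiation gives
$$
A=\frac{\rho}{1-\rho}I-\frac{\rho}{(1-\rho)^2}\operatorname{Cov}(g\mid U=w).
$$
Applying (F4) to the conditional law, with $c=(1-\rho)^{-1}-\kappa$, shows that $-2\rho\kappa I\preceq A\preceq\rho(1-\rho)^{-1}I$.

Put $\bar w=\sqrt\rho\,m$ and $V=\mathbb E\|\nabla h(U)-\bar w\|^2$. Integration by parts yields
$$
\mathbb E\nabla h(U)=\bar w,\qquad \mathbb E[U'\nabla h(U)]=\rho(\|m\|^2-\tau),\qquad \mathbb E\operatorname{tr}A(U)=V+\rho\tau . \tag{15}
$$
Every eigenvalue $a$ of $A$ satisfies $a^2/(1+a)\le\rho a+3\rho^2\kappa$. By (F4) and (15),
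$$
V\le\mathbb E\operatorname{tr}\{A(I+A)^{-1}A\}\le\rho(V+\rho\tau)+3\rho^2N\kappa .
$$
Therefore
$$
\mathbb E\|\nabla h(U)\|^2\le\rho\|m\|^2+3\rho^2D/(1-\rho). \tag{16}
$$

**Step 2: $\rho\le1/2$.** For $0\le s\le2$, let $\Theta(s)=\log\int e^{sh}\varphi$. Let $J_s$ be the mean of $\|\nabla h\|^2$ under the density proportional to $e^{sh}\varphi$. This density satisfies (F4) with $1/c\le1+\rho$, and $\|A\|\le2\rho$. Hence
$$
\Theta''(s)=\operatorname{Var}_s(h)\le(1+\rho)J_s,\qquad \Big|\frac{dJ_s}{ds}\Big|=\big|\operatorname{Cov}_s(\|\nabla h\|^2,h)\big|\le6\rho J_s .
$$
Since $\Theta(0)=\Theta(1)=0$, we have $\Theta(2)\le\sup_s\Theta''(s)$. Bounding $J_1$ by (16) gives
$$
\log\mathcal M(\rho)\le e^{7\rho}\big(\rho\|m\|^2+6\rho^2D\big). \tag{17}
$$

**Step 3: $\rho>1/2$.** The relative entropy $\mathbb Eh(U)$ vanishes at $\rho=0$. By de Bruijn's identity, its derivative in $\rho$ is $\mathbb E\|\nabla h(U)\|^2/(2\rho)$ (Bakry, Gentil and Ledoux, 2014). So (16) gives
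$$
\mathbb Eh(U)\le\tfrac12\|m\|^2+\tfrac32D\log\frac1{1-\rho}.
$$
The lower bound on $A$ implies $h(w)\le h(U)+\nabla h(U)'(w-U)+\kappa\|w-U\|^2$. Averaging over $U$ and using (15),
$$
h(w)\le\mathbb Eh(U)+2D+\bar w'(w-\bar w)+\kappa\|w-\bar w\|^2 .
$$
Write $e^{\kappa\|x\|^2}=\mathbb Ee^{\sqrt{2\kappa}\,G'x}$ and apply (F4) to $U$ with $c=3/4$. Then
$$
\mathbb Ee^{\bar w'(U-\bar w)+\kappa\|U-\bar w\|^2}\le\mathbb Ee^{\frac23\|\bar w+\sqrt{2\kappa}G\|^2}\le e^{\frac43\|m\|^2}(1-16\kappa/3)^{-N/2}.
$$
Since $\mathcal M(\rho)=\mathbb Ee^{h(U)}$, we conclude that
$$
\log\mathcal M(\rho)\le M(\|m\|^2+D)\Big(1+\log\frac1{1-\rho}\Big).
$$
The factor $\|m\|^2+D$ is $o(K)$. By (F3) and (14), the region $|\rho|>1/2$ contributes $o(1)$ to $\mathbb E_\rho\mathcal M(\rho)$.

**Step 4: the limit.** Fix $t>0$ and take $\rho=t/\sqrt K$, so that $\|\bar w\|^2\to\sqrt2\lambda t$. Let $h_0(w)=\bar w'w-\|\bar w\|^2/2$. Integrating out $G$ and applying Jensen's inequality in $g$ gives
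$$
\int e^{h+h_0}\varphi=\mathbb Ee^{h_0(U)}\ge e^{(1-\rho/2)\|\bar w\|^2}.
$$
Together with (17) and $\int e^{2h_0}\varphi=e^{\|\bar w\|^2}$, this shows that $\int(e^h-e^{h_0})^2\varphi\to0$. By (14), $\mathcal M(\pm t/\sqrt K)\to e^{\pm\sqrt2\lambda t}$.

For $|t|\le\sqrt K/2$, (17) bounds $\mathcal M(t/\sqrt K)$ by $\exp\{O(1)|t|+o(1)t^2\}$. The density of $\sqrt K\rho$ is at most $Me^{-t^2/4}$ and converges to the standard normal density. Dominated convergence gives $\mathbb E_\rho\mathcal M(\rho)\to e^{\lambda^2}$, which proves (2). ∎

### A.4 Proof of Corollary 1

Under $H_0$, $\hat u$ is independent of $Z$, so $\|Z'\hat u\|^2\sim\chi^2_K$. Under the alternative, $(\hat u'm)^2=(\hat u'u^*)^2\|m\|^2$. Moreover,
$$
\sup_{\lambda\ge0}\{\Phi(\lambda-z_\alpha)-\Phi(s\lambda-z_\alpha)\}\to0\quad\text{as }s\uparrow1 .
$$
The claim follows from (1), (2) and bounded convergence. ∎
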